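\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robust Incentives with Monotonic Opaque Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An opaque announcement lets a clearinghouse choose among several outcomes after seeing the reports. Grigoryan and M\"oller showed that in rich environments no such announcement guarantees strategy-proofness. We determine how far the failure extends when the announcement is Maskin monotonic. Let each individual be sincere with probability $h\in(0,1)$, independently, and count how many individuals can simultaneously gain $\eps$ by misreporting under some compatible mechanism. Up to a factor depending only on $h$ and $\eps$, this number equals a Vapnik--Chervonenkis dimension of the announcement. The result holds on a class of domains that includes assignment with strict preferences over three or more options and arbitrary feasibility constraints. It needs no prior over preferences, no anonymity and no large market. If such an announcement allows at most $K$ outcomes at each profile, the squared gains sum to at most $\ln K/(2h(1-h))$, and the constant is optimal.
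\end{abstract}

\section{Introduction}

Clearinghouses often settle parts of their procedure after the applications arrive. A school district may add seats, decide in which order reserved seats are filled, or redraw a lottery. \citet{GM} model this discretion by an \textit{announcement}, which lists the outcomes that remain possible at each profile of reports. An announcement \textit{guarantees} a property if all mechanisms compatible with it have the property. They prove that in rich environments any discretion at all destroys the guarantee of strategy-proofness. They close by asking for the strongest incentive properties that survive opacity.

Their theorem treats all opaque announcements alike. To see what this leaves open, consider $n$ students, one selective school, and two schools that accept everyone. Each student attends her favorite among the schools that accept her. Compare two announcements by the selective school:
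\begin{enumerate}
\item ``We accept students in order of exam score. The number of seats will be decided later.''
\item ``We accept whichever students we see fit.''
\end{enumerate}
Both leave the fate of every applicant open, and neither guarantees strategy-proofness. Under the second, the school can accept exactly those students who list the other two schools in a certain order. All $n$ students may then have a reason to lie. Under the first, the school can also react to such details, but it cannot accept a student while rejecting one who scored higher.

We capture this difference by the \textit{dimension} $d$ of an announcement. It is the largest number of individuals who, at a single profile, can be treated well or badly in every combination. The first announcement has dimension $1$ and the second has dimension $n$.

Our main result concerns Maskin monotonic announcements. Those above are examples, and so are ``the outcome is stable'' and ``the outcome is Pareto efficient.'' We work with rich product domains that are closed under a splicing operation, such as those of assignment with strict preferences. Suppose that each individual is independently sincere with probability $h\in(0,1)$ and otherwise submits a report of her choice. Let $M$ be the largest number of individuals whose misreports can simultaneously be worth at least $\eps$, with utilities in $[0,1]$, under some compatible mechanism. Strategy-proofness is guaranteed exactly when $M=0$. We prove (Theorem \ref{thm:main}) that
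\[
d\ \le\ M\ \le\ \frac{2\ln(4/\eps)}{h(1-h)\,\eps^2}\; d .
\]
The numbers of individuals, outcomes and rankings do not appear. So, along any sequence of such markets, monotonic announcements guarantee that a vanishing share of individuals can gain $\eps$ \textit{if and only if} $d/n\to0$. The factor in the upper bound is optimal up to a constant and the logarithm. We also prove a bound with the optimal constant in terms of the number of possible outcomes (Theorem \ref{thm:K}). Both upper bounds carry over to every Bayesian equilibrium with such sincere individuals, however preferences are correlated (Corollary \ref{cor:bayes}).

These results apply to the matching examples that motivate \citet{GM}. Consider deferred acceptance with $m$ seat categories and fixed priorities. If capacities, reserve sizes and the processing order are all left open, the dimension is at most $m$ (Corollary \ref{cor:school}). Next, let a clearinghouse run $K$ strategy-proof assignment mechanisms and keep its favorite result. The squared gains sum to $O(\log K)$ if the mechanisms are non-bossy. A bound of this order also holds for weakly Maskin monotonic mechanisms, under independent priors whose probabilities are bounded below. Without such conditions, a choice between just two strategy-proof mechanisms can give half of the market a reason to lie (Theorem \ref{thm:lists}). Finally, on our domains a large average dimension forces manipulability even without monotonicity (Theorem \ref{thm:any}).

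Section \ref{sec:model} sets up the model and Section \ref{sec:main} proves the main result. Section \ref{sec:other} examines what can replace monotonicity. Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:concl} lists what remains open.

\section{Framework}\label{sec:model}

Let $I$ be a set of $n$ individuals and $X$ a finite set of outcomes. A \textit{ranking} $R_i$ is a weak order $\succeq_{R_i}$ on $X$, with strict part $\succ_{R_i}$. Individual $i$ has a set $\mathcal R_i$ of admissible rankings, and a \textit{problem} is an element of $\mathcal R=\prod_i\mathcal R_i$. A set $U\subseteq X$ is an \textit{upper set} of $R_i$ if $x\succ_{R_i}y$ for all $x\in U$ and $y\notin U$. It is \textit{proper} if $U\ne\emptyset,X$.

Let $U$ be an upper set of $S_i\in\mathcal R_i$, and let $T_i\in\mathcal R_i$. The \textit{splice} $[T_i|U|S_i]$ is the ranking that has $U$ as an upper set, agrees with $T_i$ on $U$, and agrees with $S_i$ on $X\setminus U$. The environment is \textbf{closed} if all splices are admissible. As in \citet{GM}, it is \textbf{rich} if for every $R_i\in\mathcal R_i$ and every $x$ that is not $R_i$-worst, there is an admissible $R_i'\neq R_i$ such that $x\succ_{R_i}y$ implies $x\succ_{R_i'}y$.

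The leading example is an \textit{assignment environment}. Here $X\subseteq\prod_iO_i$ is an arbitrary set of feasible assignments, and $O_i$ is the set of options that $i$ can receive. Individual $i$ cares only about her own option $x_i$ and may rank $O_i$ in any strict order. This environment is closed, and it is rich if $|O_i|\ge3$ for all $i$. It covers school choice, course allocation and voting with strict preferences.

Following \citet{GM}, an \textbf{announcement} $\Pi$ assigns a nonempty set $\Pi(R)\subseteq X$ to each problem. A mechanism $\varphi:\mathcal R\to X$ is \textbf{possible} if $\varphi(R)\in\Pi(R)$ for all $R$.

Call $R_i'$ a \textit{monotonic transformation} of $R_i$ at $x$ if $x\succeq_{R_i}y$ implies $x\succeq_{R_i'}y$, and $x\succ_{R_i}y$ implies $x\succ_{R_i'}y$. For problems, we require this of every individual. The announcement is \textbf{monotonic} \citep{Maskin} if $x\in\Pi(R)$ implies $x\in\Pi(R')$ whenever $R'$ is a monotonic transformation of $R$ at $x$.

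A group $J\subseteq I$ is \textit{shattered} at $R$ if there are upper sets $U_j$ of $R_j$, for $j\in J$, such that
\[
\big\{(\one[x\in U_j])_{j\in J}:x\in\Pi(R)\big\}=\{0,1\}^J .
\]
Let $d(\Pi,R)$ be the largest size of such a group. The \textbf{dimension} of $\Pi$ is $\max_Rd(\Pi,R)$. It is zero exactly when nobody ever cares which possible outcome is chosen.

We now define incentives. Fix $h\in(0,1)$ and write $v=h(1-h)$. A \textit{scenario} is a pair of problems $(S,T)$, where $S_i$ is the true ranking of $i$ and $T_i$ is her planned report. We allow $T_i=S_i$. Let $z_i\in\{0,1\}$ be independent with $\Pr(z_i=0)=h$. Individual $i$ is sincere and reports $S_i$ if $z_i=0$, and she reports $T_i$ if $z_i=1$. Write $R^z$ for the reported problem. The \textbf{gain} of $i$ under $\varphi$ is
\[
g_i=\max_{U}\Big\{\Pr\big(\varphi(R^z)\in U\mid z_i=1\big)-\Pr\big(\varphi(R^z)\in U\mid z_i=0\big)\Big\},
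\]
where $U$ ranges over the upper sets of $S_i$. By a \textit{utility} for $S_i$ we mean a function $X\to[0,1]$ that is weakly increasing in $\succeq_{S_i}$. Utilities are the convex combinations of indicators of upper sets. Hence $g_i$ is the most that reporting $T_i$ can be worth to $i$ in expected utility.

For $\eps\in(0,1]$, let $M_{h,\eps}(\Pi)$ be the maximum of $|\{i:g_i\ge\eps\}|$ over all possible mechanisms and scenarios. Under a strategy-proof mechanism all gains are zero. Under any other mechanism, some scenario with a single liar gives her gain $1$. Thus $M_{h,\eps}(\Pi)=0$ if and only if $\Pi$ guarantees strategy-proofness.\footnote{Some uncertainty about others' reports is needed for an informative count. Suppose two outcomes are always possible, and everyone prefers the first. A mechanism that selects the first only at $T$ makes all $n$ lies profitable when $h=0$.}

\section{Main Result}\label{sec:main}

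\begin{theorem}\label{thm:main}
Let $\Pi$ be a monotonic announcement of dimension $d$ in a closed environment. For all $h\in(0,1)$ and $\eps\in(0,1]$,
\[
M_{h,\eps}(\Pi)\le\frac{2d\ln(4/\eps)}{h(1-h)\,\eps^2}.
\]
If the environment is also rich, then $M_{h,\eps}(\Pi)\ge d$.
\end{theorem}

\begin{theorem}\label{thm:K}
Let $\Pi$ be a monotonic announcement in a closed environment, with $|\Pi(R)|\le K$ for all $R$. For every possible mechanism and every scenario,
\[
\sum_{i\in I}g_i^2\le\frac{\ln K}{2h(1-h)}.
\]
\end{theorem}

Both $d$ and $K$ refer to one problem at a time. A mechanism may select a different outcome at each of the $2^n$ problems $R^z$, so its range can be exponentially larger than $K$. The proofs use monotonicity to move many of these outcomes to a single spliced problem, where they can be counted.

Fix a possible mechanism $\varphi$, a scenario $(S,T)$, and an upper set $U_i$ of $S_i$ for each $i$. Define
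\[
y_i(z)=\one[\varphi(R^z)\in U_i],\qquad \gamma_i=\E[y_i\mid z_i=1]-\E[y_i\mid z_i=0].
\]
For a suitable choice of the upper sets, $\gamma_i=g_i$ for all $i$. For $A\subseteq I$ and $w\in\{0,1\}^{I\setminus A}$, let
\[
F(A,w)=\big\{z_A\in\{0,1\}^A:\ y_i(z_A,w)=z_i\text{ for all }i\in A\big\}.
\]
At these patterns, every liar in $A$ is rewarded and every sincere member of $A$ is punished.

\begin{lemma}\label{lem:count}
If the environment is closed and $\Pi$ is monotonic with dimension $d$, then
\[
|F(A,w)|\le\max_R|\Pi(R)|\qquad\text{and}\qquad|F(A,w)|\le\sum_{k=0}^d\binom{|A|}{k}.
\]
\end{lemma}

\begin{proof}
Let $R^*_i=[T_i|U_i|S_i]$ for $i\in A$. For $i\notin A$, let $R_i^*$ be the report prescribed by $w_i$. The problem $R^*$ does not depend on $z_A$.

Take $z_A\in F(A,w)$, and put $z=(z_A,w)$ and $x=\varphi(R^z)$. Consider $i\in A$. If $z_i=1$, then $R_i^z=T_i$ and $x\in U_i$. The splice keeps the comparisons of $T_i$ within $U_i$ and puts every other outcome strictly below $x$. If $z_i=0$, then $R_i^z=S_i$ and $x\notin U_i$. The splice then compares $x$ with every outcome exactly as $S_i$ does. So $R^*$ is a monotonic transformation of $R^z$ at $x$, and $x\in\Pi(R^*)$. Therefore
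\[
F(A,w)\subseteq\big\{(\one[x\in U_i])_{i\in A}:x\in\Pi(R^*)\big\},
\]
which gives the first bound.

For $i\in A$, the set $U_i$ is an upper set of $R_i^*$. Hence there are no $d+1$ coordinates on which $F(A,w)$ takes all patterns. The lemma of \citet{Sauer} and \citet{Shelah} states that any subset of $\{0,1\}^A$ with this property satisfies the second bound.
\end{proof}

The next lemma turns such counts into restrictions on incentives. Choose numbers $0\le\alpha_i\le\beta_i\le1$. Set $q_i(1|0)=\alpha_i$, $q_i(1|1)=\beta_i$ and $q_i(0|\cdot)=1-q_i(1|\cdot)$. With $\pi(0)=h$ and $\pi(1)=1-h$, define
\[
W_i=\frac{q_i(z_i\mid y_i(z))}{\pi(z_i)}.
\]

\begin{lemma}\label{lem:weights}
Suppose that $|F(A,w)|\le\Gamma(A)$ for all $A$ and $w$. Let $\mathbf A$ contain each $i$ independently with probability $\beta_i-\alpha_i$. Then $\sum_i\E\ln W_i\le\ln\E\,\Gamma(\mathbf A)$.
\end{lemma}

\begin{proof}
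Draw $t_i$ independently and uniformly from $[0,1]$. Call $z\in\{0,1\}^I$ a \textit{solution} if $z_i=\one[t_i\le q_i(1|y_i(z))]$ for all $i$. A fixed $z$ is a solution with probability $\prod_iq_i(z_i|y_i(z))$. So the expected number of solutions is $\E\prod_iW_i$.

Given $t$, let $\mathbf A=\{i:\alpha_i<t_i\le\beta_i\}$. For $i\notin\mathbf A$, the condition says that $z_i$ equals $w_i:=\one[t_i\le\alpha_i]$. For $i\in\mathbf A$, it says that $z_i=y_i(z)$. Hence there are exactly $|F(\mathbf A,w)|$ solutions, and $\E\prod_iW_i\le\E\,\Gamma(\mathbf A)$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
Write $a^+=\max\{a,0\}$. By Lemma \ref{lem:count}, it suffices to prove that
\begin{equation}\label{eq:K}
|F(A,w)|\le K\text{ for all }A,w\quad\Longrightarrow\quad\sum_i(\gamma_i^+)^2\le\frac{\ln K}{2v}.
\end{equation}
If $\gamma_i\le0$, take $\alpha_i=\beta_i=1-h$, so that $W_i=1$. If $\gamma_i>0$, let $q_i$ be the actual conditional distribution of $z_i$ given $y_i$. The two variables are positively correlated, so $\alpha_i<\beta_i$. Now $\E\ln W_i$ is their mutual information. This is the expected relative entropy of the law of $y_i$ given $z_i$ from the law of $y_i$. By Pinsker's inequality,
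\[
\E\ln W_i\ge2\,\E\big[(\E[y_i\mid z_i]-\E y_i)^2\big]=2v\gamma_i^2 .
\]
Lemma \ref{lem:weights} with $\Gamma=K$ gives \eqref{eq:K}.
\end{proof}

For the lower bound in Theorem \ref{thm:main}, we need a way for an individual to change her report without changing a given upper set.

\begin{lemma}\label{lem:twin}
In a closed and rich environment, let $U$ be a proper upper set of $R_i\in\mathcal R_i$. Then $U$ is an upper set of some admissible $R_i'\ne R_i$ that agrees with $R_i$ on $U$ or on $X\setminus U$.
\end{lemma}

\begin{proof}
Let $x$ be an $R_i$-worst element of $U$. Richness gives $Q_i\neq R_i$ that ranks $x$ strictly above $X\setminus U$. If $Q_i$ agrees with $R_i$ on $U$, then $U$ is an upper set of $Q_i$, and we take $R_i'=Q_i$. Otherwise take $R_i'=[Q_i|U|R_i]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Upper bound.} Choose the upper sets so that $\gamma_i=g_i$, and let $J=\{i:g_i>\eps/2\}$. For $i\notin J$, take $\alpha_i=\beta_i=1-h$. For $i\in J$, take $\alpha_i=1-h-v\eps/2$ and $\beta_i=1-h+v\eps/2$. For $i\in J$ this gives
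\[
W_i-1=\eps\,(z_i-1+h)\big(y_i-\tfrac12\big).
\]
This variable has mean $\eps vg_i$, second moment $\eps^2v/4$, and absolute value at most $1/2$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\E\ln W_i\ge\eps vg_i-\eps^2v/4$.

Let $\Gamma$ be the second bound of Lemma \ref{lem:count}. The set $\mathbf A$ contains each member of $J$ with probability $v\eps$, so
\[
\E\,\Gamma(\mathbf A)=\sum_{k=0}^d\binom{|J|}{k}(v\eps)^k
\le\Big(\frac4\eps\Big)^d\sum_{k=0}^d\binom{|J|}{k}\Big(\frac{v\eps^2}4\Big)^k
\le\Big(\frac4\eps\Big)^de^{|J|v\eps^2/4}.
\]
Applying Lemma \ref{lem:weights} and rearranging yields
\begin{equation}\label{eq:d}
\sum_{i\in I}\Big(g_i-\frac\eps2\Big)^+\le\frac{d\ln(4/\eps)}{v\eps}.
\end{equation}
Each individual with $g_i\ge\eps$ contributes at least $\eps/2$ to the left side. The upper bound follows.

\textbf{Lower bound.} Let a group $J$ of size $d$ be shattered at $R$ by upper sets $U_j$, which are necessarily proper. For $j\in J$, take $R_j'$ from Lemma \ref{lem:twin}. If it agrees with $R_j$ on $U_j$, set $(S_j,T_j)=(R_j,R_j')$. Otherwise set $(S_j,T_j)=(R_j',R_j)$. In both cases $U_j$ is an upper set of $S_j$. Moreover, $T_j$ is a monotonic transformation of $R_j$ at every outcome in $U_j$, and $S_j$ is one at every outcome outside $U_j$. For $i\notin J$, set $S_i=T_i=R_i$.

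For each $z_J$, shattering gives $x\in\Pi(R)$ with $\one[x\in U_j]=z_j$ for all $j\in J$. By monotonicity, $x\in\Pi(R^z)$. Different patterns $z_J$ give different problems $R^z$, so one possible mechanism makes all these selections. Under it, $g_j=1$ for every $j\in J$.
\end{proof}

The next two examples show that the upper bounds leave little room. In both, $X=\{a,b,c\}^I$, every $S_i$ is $a\succ b\succ c$, and every $T_i$ is $a\succ c\succ b$. The announcements do not depend on the problem, so they are monotonic.

\begin{example}[Theorem \ref{thm:main} is tight up to a constant and the logarithm]\label{ex:blocks}
Let $\eps\le1/4$, and form $d$ blocks of $r=\lceil1/(64v\eps^2)\rceil$ individuals. The announcement says that within each block, either all receive $a$ or all receive $b$. Its dimension is $d$. Let $k$ be a mode of the binomial distribution with parameters $r-1$ and $1-h$. Give $a$ to a block when more than $k$ of its members report $T_i$. Each gain then equals the probability of the mode. The standard deviation $\sigma$ is at most $1/(8\eps)$, so Chebyshev's inequality shows that this probability is at least $\frac34/(4\sigma+1)\ge\eps$. Hence $M_{h,\eps}(\Pi)\ge d/(64v\eps^2)$.
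\end{example}

\begin{example}[The constant in Theorem \ref{thm:K} is optimal for every $h$]
Give each individual a label $s_i\in\{-1,1\}^K$, using all labels equally often. There are $K$ possible outcomes. Outcome $k$ gives $a$ to those with $s_{ik}=1$ and $b$ to the rest. Select an outcome maximizing $Z_k=\sum_is_{ik}(z_i-1+h)$. Then $v\sum_ig_i\ge\frac12\E\max_kZ_k$. As $n\to\infty$, the variables $Z_k/\sqrt{nv}$ have unit variance and converge to independent standard normals. Let $m_K$ be the expected maximum of these normals. Then
\[
\sum_ig_i^2\ge\frac1n\Big(\sum_ig_i\Big)^2\ge\frac{m_K^2-o(1)}{4v},
\]
and $m_K^2/(2\ln K)\to1$ as $K\to\infty$.
\end{example}

Since the bounds hold in every scenario, they can be averaged over scenarios. This also connects them to Bayesian incentive compatibility. For an independent prior $\mu=\prod_i\mu_i$, define
\[
\delta_i(S_i,U,T_i)=\Pr\big(\varphi(T_i,R_{-i})\in U\big)-\Pr\big(\varphi(S_i,R_{-i})\in U\big),\qquad R_{-i}\sim\mu_{-i}.
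\]
Let $\Delta_i$ be its maximum over $S_i,T_i$ in the support of $\mu_i$ and upper sets $U$ of $S_i$. This is the largest violation of an interim incentive constraint of $i$.

\begin{corollary}\label{cor:bayes}
In a closed environment, let $\Pi$ be monotonic with dimension $d$ and $|\Pi(R)|\le K$ for all $R$. Fix a possible mechanism.
\begin{enumerate}
\item[(a)] Let true rankings, utilities, signals and planned reports have any joint distribution that is independent of $z$. Let $G_i$ be the expected utility gain of $i$ from her planned report, given her own ranking, utility, signal and plan. Then
\[
\E\,|\{i:G_i\ge\eps\}|\le\frac{2d\ln(4/\eps)}{v\eps^2},\qquad \E\sum_i(G_i^+)^2\le\frac{\ln K}{2v}.
\]
In particular, these bounds hold when the plans form a Bayesian equilibrium.
\item[(b)] Let $\mu$ be an independent prior in which every ranking in the support of each $\mu_i$ has probability at least $p$. Then
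\[
|\{i:\Delta_i\ge\eps\}|\le\frac{4d\ln(4/\eps)}{p\eps^2},\qquad\sum_i\Delta_i^2\le\frac{\ln K}{p}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The gain $G_i$ is at most the conditional expectation of $g_i$ given the information of $i$. Apply Jensen's inequality to \eqref{eq:d} and to Theorem \ref{thm:K}.

(b) Set $h=1/2$ and draw a scenario independently across individuals as follows. If $\Delta_i=0$, draw $S_i=T_i$ from $\mu_i$. Otherwise let $(\bar S_i,U_i,\bar T_i)$ attain $\Delta_i$, so that $\bar S_i\ne\bar T_i$. With probability $2p$, let $(S_i,T_i)=(\bar S_i,\bar T_i)$, with utility $\one_{U_i}$. For each ranking $Q$, let $S_i=T_i=Q$ with probability $\mu_i(Q)-p\,\one[Q\in\{\bar S_i,\bar T_i\}]$. The reports then have distribution $\mu$. So whenever $\Delta_i>0$, we have $G_i=\Delta_i$ with probability $2p$. Now apply (a).
\end{proof}

We turn to unspecified capacities and reserves. Suppose there are $m$ \textit{seat categories}. Each belongs to a school and has a fixed strict priority order over its eligible students. A \textit{cutoff} for a category is an initial segment of its order. Given cutoffs, a student can afford the outside option and every school that has a category whose cutoff includes her. The \textit{cutoff announcement} says that, for some cutoffs, every student receives her favorite affordable option.

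Student-proposing deferred acceptance always produces such an outcome, whatever the number of seats in each category and the order in which they are filled. Indeed, end each category's segment at its lowest occupant, and leave it empty if there is none. A student rejected by a school is outranked at every seat there for which she is eligible, so she cannot afford that school.

\begin{corollary}\label{cor:school}
With strict preferences, the cutoff announcement is monotonic and has dimension at most $m$. Hence, if deferred acceptance is run with capacities, reserve sizes and a processing order that depend arbitrarily on the reports, then in every scenario at most $2m\ln(4/\eps)/(v\eps^2)$ students gain $\eps$ or more.
\end{corollary}

\begin{proof}
A favorite affordable option remains so after a monotonic transformation. Thus the announcement is monotonic.

Let $J$ be shattered by upper sets $U_j$, viewed as sets of options. No $U_j$ contains the outside option, since otherwise $j$ would always receive an option in $U_j$. For each $j\in J$, take cutoffs at which $j$ is the only member of $J$ assigned within her upper set. Let $c(j)$ be a category through which she affords her school there. Suppose that $c(j)=c(k)$ for $j\ne k$, where $j$ has the higher priority. At the cutoffs chosen for $k$, student $j$ can then afford a school in $U_j$, a contradiction. So $c$ is injective and $|J|\le m$.
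\end{proof}

\section{Other Properties}\label{sec:other}

\citet{GM} also study two weaker conditions on mechanisms, which we state for assignment environments. A mechanism $f$ is \textbf{non-bossy} if a change in one report that leaves that individual's option unchanged leaves the whole outcome unchanged. It is \textbf{weakly Maskin monotonic} if $f(R')\succeq_{R_i'}f(R)$ for all $i$ whenever $R'$ is a monotonic transformation of $R$ at $f(R)$.

Serial dictatorships and top trading cycles are strategy-proof and non-bossy \citep{Svensson,Papai}. Deferred acceptance with fixed strict priorities and capacities is strategy-proof \citep{DF} and weakly Maskin monotonic \citep{KM}. The next theorem therefore covers a clearinghouse that runs one of these algorithms with $K$ different priority lotteries and picks a result.

\begin{theorem}\label{thm:lists}
In an assignment environment, let $\Pi(R)=\{f_1(R),\dots,f_K(R)\}$, where each $f_k$ is strategy-proof.
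\begin{enumerate}
\item[(a)] If each $f_k$ is non-bossy, then $\sum_ig_i^2\le\ln K/(2v)$ for every possible mechanism and scenario.
\item[(b)] If each $f_k$ is weakly Maskin monotonic, then $\sum_i\Delta_i^2\le4\ln K/p$ for every possible mechanism and every independent prior that gives each admissible ranking probability at least $p>0$.
\item[(c)] For every even $n$, there is such an environment and announcement with $K=2$, both mechanisms Pareto efficient, and $M_{h,1}(\Pi)\ge n/2$ for all $h$.
\end{enumerate}
\end{theorem}

In (b) the announcement need not be monotonic, so we need a substitute for Lemma \ref{lem:count}. Let $B(R_i,o)$ be the set of options that $R_i$ ranks weakly above $o$.

\begin{lemma}\label{lem:wmm}
In an assignment environment, let $f$ be strategy-proof and weakly Maskin monotonic, and let $x=f(R)$ and $x'=f(R')$. Suppose that for every $i$, either $x_i'\succ_{R_i}x_i$ or $B(R_i,x_i)\subseteq B(R_i',x_i')$. Then $x_i\succeq_{R_i}x_i'$ for every $i$.
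\end{lemma}

\begin{proof}
We first show that $f(R'')=x$ whenever $B(R_i'',x_i)=B(R_i,x_i)$ for all $i$. It suffices to treat a change in one report, say that of $i$. By weak Maskin monotonicity, everyone weakly prefers $f(R'')$ to $x$ under $R''$. The new option of $i$ thus lies in $B(R_i,x_i)$, and strategy-proofness forces it to be $x_i$. Hence $R$ is a monotonic transformation of $R''$ at $f(R'')$, so everyone weakly prefers $x$ to $f(R'')$ under $R$. The other individuals have the same strict rankings at both problems. Therefore $f(R'')=x$.

Now obtain $R_i''$ from $R_i$ as follows. If $x_i'\succ_{R_i}x_i$, move $x_i'$ to the top. If $x_i\succ_{R_i}x_i'$, move $x_i'$ directly below $x_i$. If $x_i'=x_i$, change nothing. By the first paragraph, $f(R'')=x$. In all three cases $B(R_i'',x_i')\subseteq B(R_i',x_i')$, where the last two cases use the hypothesis. So $R''$ is a monotonic transformation of $R'$ at $x'$, and $x_i\succeq_{R_i''}x_i'$ for all $i$. This rules out the first case.
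\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lists}]
(a) Suppose one individual switches to a monotonic transformation at the outcome of $f_k$. She keeps her option by strategy-proofness, and everyone else does by non-bossiness. Hence $\Pi$ is monotonic, and Theorem \ref{thm:K} applies.

(b) View upper sets as sets of options. Let $U$ be an upper set of $S_i$. Call the triple $(S_i,U,T_i)$ \textit{aligned} if
\[
a\in U,\quad b\notin U,\quad a\succ_{T_i}b\qquad\Longrightarrow\qquad B(T_i,a)\subseteq B(S_i,b).
\]
We claim that $|F(A,w)|\le K$ if all triples $(S_i,U_i,T_i)$ are aligned. Otherwise there are distinct $z,z'$, equal to $w$ outside $A$ and with $z_A,z_A'\in F(A,w)$, at which $\varphi$ agrees with the same $f_k$. Put $x=f_k(R^z)$ and $x'=f_k(R^{z'})$. We check the hypothesis of Lemma \ref{lem:wmm} for each $i$.

\textbf{Case 1.} $z_i=z_i'$. The two reports of $i$ are the same strict ranking, so the hypothesis holds.

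\textbf{Case 2.} $z_i=0$ and $z_i'=1$. Then $x_i\notin U_i$ and $x_i'\in U_i$, so $x_i'\succ_{S_i}x_i$.

\textbf{Case 3.} $z_i=1$ and $z_i'=0$. Then $x_i\in U_i$ and $x_i'\notin U_i$. Either $x_i'\succ_{T_i}x_i$, or alignment gives $B(T_i,x_i)\subseteq B(S_i,x_i')$.

The lemma shows that Case 2 never occurs. Exchanging $z$ and $z'$ shows that Case 3 never occurs either. So $z=z'$, which proves the claim.

Now fix one aligned triple for each individual, with interim gain $\delta_i$. Draw a scenario as in the proof of Corollary \ref{cor:bayes}(b), using these triples for the individuals with $\delta_i>0$. Whenever $S_i=T_i$ is drawn, take $U_i=\emptyset$. Every realized triple is aligned, so \eqref{eq:K} with $h=1/2$ gives $\sum_i(\gamma_i^+)^2\le2\ln K$. An individual with $\delta_i>0$ draws her fixed triple with probability $2p$, and the conditional mean of $\gamma_i$ is then $\delta_i$. By Jensen's inequality,
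\begin{equation}\label{eq:aligned}
\sum_i(\delta_i^+)^2\le\frac{\ln K}{p}.
\end{equation}

Finally, let $(S_i,U_i,T_i)$ attain $\Delta_i$. Let $Q_i$ rank $U_i$ first, in the order of $S_i$, and then the other options in the order of $T_i$. The triple $(S_i,U_i,Q_i)$ is aligned, because $B(Q_i,a)\subseteq U_i\subseteq B(S_i,b)$ for $a\in U_i$ and $b\notin U_i$. The triple $(Q_i,U_i,T_i)$ is aligned, because if also $a\succ_{T_i}b$, then $B(T_i,a)\subseteq U_i\cup B(T_i,b)=B(Q_i,b)$. Moreover,
\[
\Delta_i=\delta_i(S_i,U_i,Q_i)+\delta_i(Q_i,U_i,T_i).
\]
Applying \eqref{eq:aligned} to both families of triples and using $(s+t)^2\le2s^2+2t^2$ proves (b).

(c) Form $n/2$ pairs, each with a leader and a partner. Each pair has its own objects $a,b,c$, and its members receive distinct ones. Let $e_j=1$ if the leader of pair $j$ reports $a\succ c\succ b$, and $e_j=0$ otherwise. For $k\in\{1,2\}$, the mechanism $f_k$ runs a serial dictatorship in each pair. The leader of pair $j$ chooses first if and only if $k+\sum_{l\ne j}e_l$ is odd. No pair affects its own order, so $f_k$ is strategy-proof. It is Pareto efficient because pairs share no objects.

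Let $\varphi$ follow the mechanism $f_k$ with $k\equiv\sum_le_l\pmod2$. Under $\varphi$, the leader of pair $j$ chooses first exactly when $e_j=1$. Suppose everyone's true ranking is $a\succ b\succ c$, partners plan to be truthful, and leaders plan to report $a\succ c\succ b$. Then every leader has gain $1$.
\end{proof}

The announcement in (c) has dimension $1$, so the upper bound of Theorem \ref{thm:main} needs monotonicity. A lower bound survives without it, in terms of the average dimension.

\begin{theorem}\label{thm:any}
Consider a closed and rich environment in which every ranking has at most $\ell\ge1$ proper upper sets. For every announcement $\Pi$ and every independent prior $\mu$ with full support, some possible mechanism satisfies
\[
\sum_i\Delta_i\ge\frac{\E_{R\sim\mu}\,d(\Pi,R)}{2\ell}.
\]
In particular, no announcement of positive dimension guarantees that all $\Delta_i$ are zero.
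\end{theorem}

\begin{proof}
Independently for each $i$, draw $S_i\sim\mu_i$, a uniformly random proper upper set $U_i$ of $S_i$, and an independent uniform sign $\sigma_i\in\{-1,1\}$. By Lemma \ref{lem:twin}, choose $T_i\ne S_i$, as a function of $(S_i,U_i)$, that also has $U_i$ as an upper set. Define
\[
\xi_i(R_i)=\frac{\one[R_i=T_i]}{\mu_i(T_i)}-\frac{\one[R_i=S_i]}{\mu_i(S_i)}.
\]
If $S_i$ has no proper upper set, take $\xi_i=0$ and $U_i=\emptyset$. Otherwise, for any mechanism, the mean of $\xi_i(R_i)\one[\varphi(R)\in U_i]$ over $R\sim\mu$ is $\delta_i(S_i,U_i,T_i)$. Its absolute value is at most $\Delta_i$, because $U_i$ is an upper set of both rankings. Given the draws, let $\varphi(R)$ attain
\[
V(R)=\max_{x\in\Pi(R)}\sum_i\sigma_i\,\xi_i(R_i)\,\one[x\in U_i].
\]
This mechanism has $\sum_i\Delta_i\ge\E_{R\sim\mu}V(R)$. It suffices to show that, for each $R$, the mean of $V(R)$ over the draws is at least $d(\Pi,R)/(2\ell)$.

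Let a group $J$ of size $d(\Pi,R)$ be shattered at $R$ by upper sets $U_j^*$. Let $J'=\{j\in J:S_j=R_j,\ U_j=U_j^*\}$. Choose $x\in\Pi(R)$, depending only on $J'$ and its members' signs, such that for $j\in J'$ we have $x\in U_j$ exactly when $\sigma_j=-1$. Evaluate the sum at this $x$ and average over the signs. Individuals outside $J'$ contribute zero, and each $j\in J'$ contributes $1/(2\mu_j(R_j))$. Each $j\in J$ belongs to $J'$ with probability at least $\mu_j(R_j)/\ell$, which gives the bound.
\end{proof}

\section{Related Literature}\label{sec:lit}

The framework and the question come from \citet{GM}. In our terms, their impossibility theorem says that $M_{h,\eps}(\Pi)\ge1$ for every opaque announcement. It holds on domains that need not be products or closed. The case $d=0$ of Theorem \ref{thm:main} is the classical implication from Maskin monotonicity to strategy-proofness \citep{MS,DHM}. The splice is a version of the intermediate ranking used in that argument. Lemma \ref{lem:wmm} adapts a standard argument for the group strategy-proofness of deferred acceptance \citep[see][]{HK}. Populations of sincere and strategic students were studied by \citet{PS}.

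The closest quantitative results concern pivotal players \citep{MP,FLP,AS,GRYY}. They show that, under independent noise, only $O(\eps^{-2})$ players can move the expectation of one bounded collective variable by $\eps$. Example \ref{ex:blocks} repeats the majority example of \citet{AS} in $d$ blocks. In our setting each individual cares about a different variable, and the possible outcomes move with the reports. Theorem \ref{thm:lists}(c) shows that even a binary choice by the clearinghouse can then matter to half of the market.

A second literature derives approximate incentives from market size. \citet{KP} study a stable mechanism in random markets. \citet{AB} show that envy-freeness implies strategy-proofness in the large, with fixed finite type spaces and an anonymity condition. \citet{Nguyen} obtains truthfulness of particular random assignment mechanisms from large supply. Our bounds allow some exceptional individuals, as the lower bound shows they must. In exchange, they hold in every finite market and for every selection from the announcement, including selections that single out individuals by name.

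Our dimension is an ordinal version of that of \citet{VC}. When individuals choose from budget sets in a fixed family, as in Corollary \ref{cor:school}, classical uniform convergence offers another route to a bound of this kind. Theorem \ref{thm:main} assumes no such family. Lemma \ref{lem:weights} builds on the random-subset proof of Chernoff bounds by \citet{IK}. Theorem \ref{thm:K} resembles the information bounds on selection bias of \citet{RZ}, and the spliced problem plays a role similar to the supersample of \citet{SZ}. The new step is Lemma \ref{lem:count}, which derives the required count from Maskin monotonicity.

\section{Conclusion}\label{sec:concl}

For monotonic announcements in closed and rich environments, the number of individuals who can be given a substantial reason to lie is proportional to the dimension, with constants depending only on $h$ and $\eps$. A clearinghouse can therefore leave everyone's assignment open and still guarantee approximate incentives to nearly all participants, provided it cannot settle many assignments independently.

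We do not know whether the factor $\ln(4/\eps)$ in Theorem \ref{thm:main} can be removed, or whether Theorem \ref{thm:lists}(b) has a counterpart without full support. Domains that are not closed, including quasilinear auction domains, also remain open.

\end{document}
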